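\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The loss in polar mismatched capacity is the relative entropy, to leading order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alsan defined the polar mismatched capacity $\CP(W,V)$ of a binary-input channel $W$ whose successive cancellation decoder is built for another channel $V$. She showed that the loss $I(W)-\CP(W,V)$ is at most the relative entropy $K$ between the true and the assumed input posteriors. We prove a matching lower bound. The loss equals $K-O(\chi^{2+\gamma})$, where $\chi^2$ is the chi-square divergence of the posteriors and $\gamma>0$ is an absolute constant, uniformly over metrics bounded away from erasure type. Thus a slightly wrong noise variance or crossover probability, which costs a maximum likelihood decoder nothing, has a price with an explicit leading term. For mismatch of any size, provided that the log-likelihood ratios are bounded and $I(W)$ is bounded below, the loss is within a constant factor of $K$ minimized over a global sign of the metric. We derive a coding theorem and a strong converse for uniformly random frozen bits. The converse assumes that the decoder treats log-likelihood ratios of magnitude at most $2^{-N^\beta}$ as ties, for some $\beta<1/2$. The proofs rest on a new property of the polar transform: a nearly calibrated decoder recalibrates itself.
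\end{abstract}

\section{Introduction}
A receiver seldom has exact likelihood ratios. Consider antipodal signalling over a Gaussian channel whose noise variance has been estimated with an error of a few percent. Every log-likelihood ratio (LLR) is then multiplied by a constant close to one. A maximum likelihood (ML) decoder does not notice this. The successive cancellation decoder of a polar code \cite{Arikan} does, because its check node operation is not homogeneous. The designer would like to know whether this costs any rate, and how much.

Alsan \cite{Alsan} introduced the polar mismatched capacity $\CP(W,V)$ to study such questions. She proved that it is at least the generalized mutual information $I(W,V)$. This bounds the loss from above but does not show that anything is lost, and there are reasons to suspect that the bound is loose. The same bound holds for ML decoding, where the loss in our example is zero. It is also far from the truth for a polar decoder that reverses the sign of every LLR, since that decoder loses nothing \cite{AT}.

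We show that for small mismatch the bound is nevertheless exact to leading order. We also show that, for bounded LLRs, the reversal of all signs is the only mismatch that is free.

\subsubsection*{Paper Outline}
The remainder of this section fixes notation and discusses earlier work. Section~\ref{sec:polar} recalls the facts on mismatched polar coding that we use, and Section~\ref{sec:param} introduces a calibration error suited to the polar transform. Theorems~\ref{thm:loss}--\ref{thm:global} are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:final} has some final remarks, and three technical lemmas are proved in the Appendix.

\subsection{Preliminary Notations}
$W$ and $V$ are binary-input memoryless channels with a common output alphabet. The alphabet need not be finite, and the channels need not be symmetric. The input $X$ is uniform and $Y$ is the output of $W$. We put
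\[
\Delta_V(y)=\frac{V(y|0)-V(y|1)}{V(y|0)+V(y|1)},
\]
assume that $\Delta_V(Y)$ is defined almost surely (a.s.), and define $\Delta_W$ likewise. The symmetric capacity is $I(W)$, and $d(p\|q)$ is the binary relative entropy. We write $\log$ for base 2 and $\ln$ for base $e$. The length of a sign sequence $s\in\{-,+\}^n$ is $|s|=n$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\subsection{Rate loss under a given decision rule}
The classical mismatch problem fixes an additive decoding metric and optimizes the code \cite{CN,Scarlett}. The rate $I(W,V)$ goes back to Fischer \cite{Fischer}. Maximizing it is a common way to tune the LLRs of practical receivers; see the discussion in \cite{Szcz}.

For polar codes, the conservation of $I(W,V)$ and the bound $\CP\ge I(W,V)$ are due to Alsan \cite{Alsan13,Alsan}. Alsan and Telatar \cite{AT} compared $\CP$ with the classical mismatched capacity through examples and numerical experiments. The upper bounds on $\CP$ that follow from \cite{Alsan} are averages over $2^n$ synthetic channels. For fixed $n$ they are not even tight at $V=W$, unless $W$ is an erasure channel.

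The closest converse results concern decoders with modified arithmetic. Hassani and Urbanke \cite{HU} treat quantized messages, and Chisnevski, Tal and Shamai \cite{CTS} treat the min-sum rule. Both bound the rate by the information that the messages carry after $n$ steps, and evaluate the bound numerically. We know of no earlier single-letter lower bound on the loss caused by a mismatched metric.

Several of our tools are borrowed. What we call calibration is the symmetry condition of density evolution \cite{RU}. Measuring its failure by smooth test functions is an idea from forecasting \cite{KF,BGHN}. We also use a drift function \cite{MT}, Hoeffding's decomposition \cite{Hoeffding}, and a splitting of operators into compact and contracting parts in the spirit of \cite{ITM}.

\section{Preliminaries on Polar Coding}\label{sec:polar}

\subsection{The polar transform in the mismatched setting}
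Let $\mu$ be the law of the signed belief
\[
\xi=(-1)^X\Delta_V(Y).
\]
The corresponding signed LLR is $\ell=2\artanh\xi$. Write $x\oplus y=(x+y)/(1+xy)$, which is addition in the coordinate $\ell$. If $\xi,\xi'$ are independent with law $\mu$, the signed beliefs of the pairs $(W^-,V^-)$ and $(W^+,V^+)$ have the laws
\[
\mu^-=\text{law of }\xi\xi',\qquad \mu^+=\text{law of }\xi\oplus\xi'.
\]
Iterating gives laws $\mu^s$. Choosing the signs independently and uniformly gives the polarization process $\mu_n$.

With $r(x)=\sqrt{(1-x)/(1+x)}$, the parameters of \cite{Alsan} are
\[
I(\mu)=\E\log(1+\xi)=1-\E\log\bigl(1+r(\xi)^2\bigr),\qquad D(\mu)=\E\sqrt{|\xi|},\qquad Z(\mu)=\E\, r(\xi),
\]
and $I(\mu)=I(W,V)$. We consider only laws on $(-1,1]$ with $Z(\mu)<\infty$. A superscript $\pm$ or a subscript $n$ on a parameter means that it is evaluated at $\mu^\pm$ or $\mu_n$. By \cite[Props.~7, 11, 14]{Alsan},
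\begin{equation}\label{eq:known}
I^-+I^+=2I,\qquad D^-=D^2,\quad D^+\le 2D-D^2,\qquad Z^+=Z^2,\quad Z^-\le2Z.
\end{equation}
These come from pointwise relations and hold for any output alphabet. The process $D_n$ converges a.s.\ to some $D_\infty\in\{0,1\}$. The \emph{polar mismatched capacity} is
\begin{equation}\label{eq:CP}
\CP(W,V):=\Prob[D_\infty=1]=\inf_n\E D_n,
\end{equation}
and it satisfies $\CP(W,V)\ge I(W,V)$ \cite[Props.~8, 16]{Alsan}.

We use fast polarization \cite{ArT} in the following form. Let $A_n$ be a $[0,1]$-valued process with $A_{n+1}\le 2A_n$ after one sign and $A_{n+1}\le 2A_n^2$ after the other. For every $\beta<1/2$,
\begin{equation}\label{eq:fast}
\text{a.s.\ on }\{\liminf_n A_n=0\},\qquad A_n\le 2^{-2^{n\beta}}\text{ for all large }n.
\end{equation}
Indeed, by \cite[Prop.~16]{CTS} the probability of the conclusion tends to one as $A_0\to0$. Apply this, with a slightly larger $\beta$, from the first time at which $A_n$ is below a small threshold.

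\subsection{The mismatched decoder}
Let $N=2^n$. The decoder computes the LLR of each information bit from the model $V$, the outputs and its earlier decisions. We say that it has \emph{resolution} $\theta_N$ if it decides by the sign of the LLR when the magnitude exceeds $\theta_N$, and by a fair coin otherwise. The decoder of \cite{Alsan} has $\theta_N=0$. Error probabilities are averaged over uniform information bits and uniform frozen bits, the latter known to the receiver.

\section{Preliminaries on the Mismatched Channel Parameters}\label{sec:param}

\subsection{On the divergences}
We measure mismatch by the relative entropy and the chi-square divergence of the posteriors:
\begin{align*}
K(W,V)&:=\E\, d\Bigl(\tfrac{1+\Delta_W(Y)}2\Big\|\tfrac{1+\Delta_V(Y)}2\Bigr)=I(W)-I(W,V),\\
\chi^2(W,V)&:=\E\,\frac{(\Delta_W(Y)-\Delta_V(Y))^2}{1-\Delta_V(Y)^2},
\end{align*}
with $0/0=0$. We also put
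\[
m_k=\E\xi^k,\qquad a=m_2,\qquad \bar a=1-a,\qquad S=\E\bigl[\xi^2(1-\xi^2)\bigr].
\]
The \emph{softness} $S=S(W,V)$ vanishes exactly when the metric is of erasure type, that is, when $\Delta_V(Y)\in\{-1,0,1\}$ a.s. Note that $S\le\min\{a,\bar a,1/4\}$.

\subsection{On the calibration error}
Let $g=g_\mu$ be the measure $r(x)\mu(dx)$ on $(-1,1)$. Its mass is $Z(\mu)$. We call $\mu$ \emph{calibrated} if $g$ is even. This says that decisions made with confidence $|\xi|=x$ are right with probability $(1+x)/2$. A matched decoder is calibrated, but so is one that ignores part of the output and weighs the rest correctly.

Let $\cH$ be the space of bounded odd holomorphic functions on the unit disc that are real on $(-1,1)$, with the supremum norm. For $u\in\cH$ put $f_u=ru$ on $(-1,1)$ and $f_u(1)=0$. Define the \emph{calibration error} $M$ by
\[
\langle\mu,u\rangle=\E f_u(\xi)=\int u\,dg,\qquad M(\mu)=\max_{\|u\|\le1}\langle\mu,u\rangle .
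\]
The maximum exists by Montel's theorem, and it is zero exactly when $\mu$ is calibrated.

\begin{proposition}\label{prop:basic}
If $\chi^2(W,V)<\infty$, then $Z(\mu)<\infty$ and $M(\mu)\le\chi(W,V)$. For every $\mu$,
\begin{equation}\label{eq:basic}
\bigl|Z-\E\sqrt{1-\xi^2}\bigr|\le M,\qquad \bigl|\E\,\xi^k(1-\xi)\bigr|\le\sqrt2\,M\quad(k\text{ odd}).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $w=\Delta_W(Y)$ and $v=\Delta_V(Y)$. Given $Y$, we have $\xi=\pm v$ with probabilities $(1\pm w)/2$. If $|v|=1$, finiteness of $\chi^2$ forces $w=v$ and $\xi=1$. Otherwise
\[
\E[r(\xi)|Y]=\sqrt{1-v^2}+\frac{v(v-w)}{\sqrt{1-v^2}},\qquad \E[f_u(\xi)|Y]=\frac{(w-v)u(v)}{\sqrt{1-v^2}}.
\]
The first claims follow by Cauchy--Schwarz. For \eqref{eq:basic}, take $u(x)=x$ and $u(x)=x^k\sqrt{1-x^2}$.
\end{IEEEproof}

Calibration errors count for more when the softness is small. For $S>0$ we set
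\begin{equation}\label{eq:Phi}
\Phi(\mu)=b(a)\,\frac{Z}{\bar a}\,S^{-5/4},\qquad b(a)=1+\frac{a(1-a)}{100},\qquad F(\mu)=M(\mu)^2\,\Phi(\mu).
\end{equation}
Since $r(x)\ge1-x\ge(1-x^2)/2$, we have $Z\ge\bar a/2$. Hence $\Phi\ge1/(2S)\ge 1$. The condition $S>0$ passes to $\mu^\pm$ by \eqref{eq:Spm} in the Appendix.

\section{Overview of the Main Results}\label{sec:main}

\subsection{The loss caused by a small mismatch}

\begin{theorem}\label{thm:loss}
There are absolute constants $C_*,\gamma>0$ such that, for all $W,V$ with $\chi^2(W,V)<\infty$ and $S(W,V)>0$,
\[
K(W,V)-\mathcal E(W,V)\ \le\ I(W)-\CP(W,V)\ \le\ K(W,V),\qquad \mathcal E:=C_*\frac{\chi^{2+\gamma}}{S^3}.
\]
The same holds with $M(\mu)$ in place of $\chi$.
\end{theorem}
The upper bound is Alsan's, and the lower bound is new.

\begin{IEEEproof}[Proof Outline]
The martingale $I_n$ is unbounded below. It can fall short of $\CP$ only because of synthetic channels on which the decoder is confident and wrong. A mismatch of size $\chi$ might be expected to produce these with probability of order $\chi^2$, which would change the leading term. Theorem~\ref{thm:cal} below shows that they are rarer.
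\end{IEEEproof}

\begin{example}
Let $W$ and $V$ be binary symmetric channels (BSCs) with crossover probabilities $p$ and $q$. For fixed $p\in(0,1/2)$ and $q\to p$,
\[
\CP(W,V)=I(W)-d(p\|q)+O(|p-q|^{2+\gamma}).
\]
The remainder cannot be dropped. If $q<p$, a long run of minus signs leads to a pair with $I<0\le\CP$, so that $\CP(W,V)>I(W,V)$.
\end{example}

\begin{example}
Let $W$ be a fixed binary-input Gaussian channel with LLR $L$, and let the decoder use $(1+\sigma)L$. Then $\chi^2=\E[\sinh^2(\sigma L/2)\sech^2(L/2)]=O(\sigma^2)$. Expanding $K$ gives
\[
I(W)-\CP(W,V)=\frac{\sigma^2}{8\ln2}\,\E\bigl[L^2\sech^2(L/2)\bigr]+o(\sigma^2)\qquad(\sigma\to0).
\]
In both examples ML decoding with the metric of $V$ achieves $I(W)$.
\end{example}

\subsection{Self-calibration}

\begin{theorem}\label{thm:cal}
There are absolute constants $\delta>0$, $\rho<1$ and $n_0$ with the following property. If $S(\mu)>0$ and $F(\mu)\le\delta$, then for some $n=n(\mu)\in\{1,\dots,n_0\}$,
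\[
\E F(\mu_n)\le\rho\,F(\mu).
\]
\end{theorem}
The average of $K$ over the synthetic channels stays constant, while the calibration error decays. The decoder does not recover the information that it has lost, but its stated confidence comes to reflect that loss.

\begin{IEEEproof}[Proof Outline]
The odd part of $g$ evolves linearly, with coefficients that depend on $\mu$. Along calibrated laws the dual evolution of test functions does not expand a natural $L^2$ norm. Equality would require an additive conservation law of the polar transform. The only such laws are combinations of $\log(1\pm\xi)$, and these are not test functions. A compactness argument turns this into a contraction, with the weight $\Phi$ controlling the laws close to erasure type.
\end{IEEEproof}

\subsection{Coding theorem and strong converse}

\begin{theorem}\label{thm:coding}
Let $W,V$ and $\mathcal E$ be as in Theorem~\ref{thm:loss}, and fix $\beta\in(0,1/2)$ and a rate $R$. The following hold for all large $N=2^n$.
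\begin{enumerate}
\item If $R<I(W,V)-\mathcal E$ and $0\le\theta_N\le1$, some information set of size at least $NR$ has block error probability at most $2^{-N^\beta}$.
\item If $R>I(W,V)+\mathcal E$ and $2^{-N^\beta}\le\theta_N\le1$, every information set of size at least $NR$ has block error probability at least $1-2^{-N^\beta}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:res}
A decoder with unlimited resolution can exceed $\CP$. If $W$ is noiseless and $V$ is a BSC with $0<q<1/2$, every sign is right, although $\CP\le D=\sqrt{1-2q}<1$. So the assertion in \cite[Thm.~3]{Alsan} that $D_\infty=0$ forces a limiting error probability of $1/2$ needs a qualification, and we do not use it. We prove no converse for $\theta_N=0$.
\end{remark}

\subsection{Mismatch of arbitrary size}
Let $\bar V$ be $V$ with its two inputs exchanged, and put $K^*=\min\{K(W,V),K(W,\bar V)\}$.

\begin{theorem}\label{thm:global}
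For every $B>1$ there is $c_B>0$ with the following property. If the LLRs of $W$ and $V$ are bounded in magnitude by $B$ and $I(W)\ge1/B$, then
\[
c_B\,K^*\le I(W)-\CP(W,V)\le K^*.
\]
In particular, $\CP(W,V)=I(W)$ if and only if $\Delta_V(Y)=\Delta_W(Y)$ a.s.\ or $\Delta_V(Y)=-\Delta_W(Y)$ a.s.
\end{theorem}

\begin{IEEEproof}[Proof Outline]
When $K^*>0$, three long runs of signs (minus, plus, minus) lead to an almost perfect channel on which the decoder has almost no confidence. So the loss is positive. Compactness and Theorem~\ref{thm:loss} make this uniform.
\end{IEEEproof}

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cal}}
We begin with the one-step evolution of the calibration error. For $y\in[-1,1]$ define operators on $\cH$ by
\begin{gather*}
U_yu(x)=u(xy)\sqrt{\frac{1-x^2}{1-x^2y^2}},\qquad T^-_\mu u=\E\bigl[(1+\xi)U_\xi u\bigr],\\
T^+_\mu u(x)=\int\bigl[u(x\oplus y)+u(x\oplus(-y))\bigr]\,g(dy).
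\end{gather*}

\begin{proposition}\label{prop:T}
We have $\|U_y\|\le1$, $\langle\mu^\pm,u\rangle=\langle\mu,T^\pm_\mu u\rangle$, and $\|T_\mu^\pm\|\le t_\pm$, where
\[
t_-=2a+C_0(S+M),\qquad t_+=2Z
\]
and $C_0$ is an absolute constant. In particular $M^\pm\le t_\pm M$.
\end{proposition}
\begin{IEEEproof}
Since $r(x\oplus y)=r(x)r(y)$, we have $\langle\mu^+,u\rangle=\iint u(x\oplus y)\,g(dx)g(dy)$. The function $u(x\oplus(-y))$ changes sign when $x$ and $y$ are exchanged, so its integral is zero. This gives the plus identity, and the bound $t_+$ is clear. The minus identity follows from
\begin{equation}\label{eq:split}
f_u(xy)=\tfrac12(1+y)f_{U_yu}(x)+\tfrac12(1+x)f_{U_xu}(y),
\end{equation}
which restates $2(1-xy)=(1-x)(1+y)+(1+x)(1-y)$.

On the disc, $|u(xy)|\le|y|\,\|u\|$ by Schwarz's lemma, and $|1-x^2|/|1-x^2y^2|\le2/(1+y^2)$. Hence
\[
\|U_y\|\le|y|\sqrt{2/(1+y^2)}\le\min\{1,|y|(2-y^2)\}.
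\]
Write $1+\xi=2\xi+(1-\xi)$. The first term contributes at most $2a+2S$ to $\|T^-_\mu\|$. For the second, Cauchy's estimates in $y$ give
\[
\bigl\|U_yu-y\,u'(0)\,x\sqrt{1-x^2}\bigr\|\le Cy^2\|u\|
\]
when $|y|\le1/2$, and the same bound is trivial when $|y|>1/2$. So the second term contributes at most $\sqrt2\,|\E\xi(1-\xi)|+C\,\E\xi^2(1-\xi)$. Now use $\E\xi^2(1-\xi)=S-\E\xi^3(1-\xi)$ and \eqref{eq:basic}.
\end{IEEEproof}

For $s=s_1\cdots s_n$ put $T^s_\mu=T^{s_1}_\mu T^{s_2}_{\mu^{s_1}}\cdots T^{s_n}_{\mu^{s_1\cdots s_{n-1}}}$, so that $\langle\mu^s,u\rangle=\langle\mu,T^s_\mu u\rangle$. We write $\mu_i\Rightarrow\lambda$ if $\mu_i\to\lambda$ weakly on $[-1,1]$ and $M(\mu_i)\to0$.

\begin{proposition}\label{prop:conv}
If $\mu_i\Rightarrow\lambda$, then $\lambda$ is calibrated, $Z(\mu_i)\to Z(\lambda)$, $g_{\mu_i}\to g_\lambda$ weakly on $(-1,1)$, and $\mu_i^s\Rightarrow\lambda^s$ for every $s$. If $S(\lambda)>0$, then also $\Phi(\mu_i^s)\to\Phi(\lambda^s)$.
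\end{proposition}
\begin{IEEEproof}
By \eqref{eq:basic}, $Z(\mu_i)$ is bounded, so $\lambda(\{-1\})=0$ and $Z(\lambda)<\infty$. Also the odd moments of $(1-x)\lambda(dx)$ vanish. So this measure is even and $\lambda$ is calibrated. Then \eqref{eq:basic} gives $Z(\mu_i)\to Z(\lambda)$. The measures $g_{\mu_i}$ converge vaguely and their masses converge, so they converge weakly. The remaining claims follow from the continuous mapping theorem and Proposition~\ref{prop:T}.
\end{IEEEproof}

Lemma~\ref{lem:drift} in the Appendix provides absolute constants $\delta_0>0$, $\rho_0<1$ and $C_1$ such that
\begin{equation}\label{eq:drift}
\tfrac12\bigl(t_-^2\Phi^-+t_+^2\Phi^+\bigr)\le\rho_0\Phi+C_1\mathbf 1\{S\ge\delta_0\}\qquad\text{if }S>0\text{ and }F\le\delta_0.
\end{equation}
This proves the theorem, with $n=1$, for laws with $S<\delta_0$. We call the other laws \emph{soft}. For them the bounds $t_\pm$ are too crude.

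For a calibrated law $\lambda$, put
\[
\varepsilon_-(\lambda)=2\lambda(\{1\}),\qquad\varepsilon_+(\lambda)=2Z(\lambda),\qquad \varepsilon_s(\lambda)=\prod_{j=1}^{|s|}\varepsilon_{s_j}(\lambda^{s_1\cdots s_{j-1}}).
\]
By Lemma~\ref{lem:cont}, these numbers bound the part of $T^s_\lambda$ that is not compact. That part contracts.

\begin{proposition}\label{prop:ess}
There is an absolute constant $\rho_1<1$ such that every calibrated $\lambda$ with $S(\lambda)>0$ satisfies
\[
2^{-n}\sum_{|s|=n}\varepsilon_s(\lambda)^2\,\Phi(\lambda^s)\le C\rho_1^n\,\Phi(\lambda).
\]
\end{proposition}
\begin{IEEEproof}
Let $h=\lambda(\{1\})$ and $\Theta=1-h-Z$. Since $Z=\E\sqrt{1-\xi^2}$, we have $\Theta\ge S/2$, so $1/\Theta\le4\Phi$. We have $h^-=h^2$, $h^+=2h-h^2$ and $Z^+=Z^2$. We also have Ar{\i}kan's bound $Z^-\le2Z-Z^2$ \cite{Arikan}, because a calibrated law is the law of a matched decoder. Therefore
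\[
\Theta^-\ge(1-Z)^2-h^2\ge\varepsilon_-\Theta,\qquad \Theta^+=(1-h)^2-Z^2\ge\varepsilon_+\Theta,
\]
and $\frac12\sum_\pm\varepsilon_\pm^2/\Theta^\pm\le(h+Z)/\Theta=1/\Theta-1$. Put $\Psi=\Phi+C_1/\Theta$. As $\varepsilon_\pm\le t_\pm$, inequality \eqref{eq:drift} gives
\[
\tfrac12\sum_\pm\varepsilon_\pm^2\Psi^\pm\le\Psi-(1-\rho_0)\Phi.
\]
Since $\Phi\le\Psi\le(1+4C_1)\Phi$, the claim follows by iteration.
\end{IEEEproof}

A \emph{test tree} of depth $n$ at $\mu$, where $S(\mu)>0$, is a family $u_s\in\cH$, $|s|\le n$, such that
\[
u_s=\tfrac12\bigl(T^-_{\mu^s}u_{s-}+T^+_{\mu^s}u_{s+}\bigr)\qquad(|s|<n).
\]
Its leaves can be chosen freely and determine it linearly. For each $j\le n$, its root is $u_\emptyset=2^{-j}\sum_{|s|=j}T^s_\mu u_s$. Put
\[
P_j=2^{-j}\sum_{|s|=j}\frac{\|u_s\|^2}{\Phi(\mu^s)},\qquad Q_j=2^{-j}\sum_{|s|=j}\int f_{u_s}^2\,d\mu^s.
\]
At a calibrated law, \eqref{eq:drift} and Cauchy--Schwarz give
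\begin{equation}\label{eq:step}
P_j\le C_2P_{j+1},\qquad C_2=1+C_1.
\end{equation}
Here $C_2$ can be replaced by $\rho_0$ if $u_s=0$ at all soft nodes of level $j$.

\begin{proposition}\label{prop:limit}
Let $\mu_i\Rightarrow\lambda$ with $S(\lambda)>0$. For each $i$, let $(u^i_s)$ be a test tree of depth $n$ at $\mu_i$ with $P^i_n=1$. Along a subsequence, the trees converge locally uniformly to a test tree at $\lambda$ with $P_n\le1$, and
\[
\limsup_i\sqrt{P_0^i}\le\sqrt{P_0}+C\rho_1^{n/2}.
\]
\end{proposition}
\begin{IEEEproof}
The leaves are bounded in norm by Proposition~\ref{prop:conv}. Pass to a subsequence along which they converge locally uniformly and their norms converge. By Lemma~\ref{lem:cont}, the whole tree converges to a test tree at $\lambda$, and
\[
\limsup_i\|u^i_\emptyset-u_\emptyset\|\le2\cdot2^{-n}\sum_{|s|=n}\varepsilon_s(\lambda)\lim_i\|u_s^i\|.
\]
By Cauchy--Schwarz and Proposition~\ref{prop:ess}, the right side is at most $C\rho_1^{n/2}\Phi(\lambda)^{1/2}$.
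\end{IEEEproof}

The next proposition is the source of the contraction at soft laws.

\begin{proposition}\label{prop:invariant}
Let $(u,u_-,u_+)$ be a test tree of depth one at a calibrated law $\lambda$, and put
\[
H(x,y)=f_{u_-}(xy)+f_{u_+}(x\oplus y)-f_u(x)-f_u(y).
\]
Then $Q_0\le\|u\|^2$ and $Q_1-Q_0=\frac12\E H(\xi,\xi')^2$. Suppose further that the support of $\lambda$ has an accumulation point in $(-1,1)$ and that $H=0$ a.e.\ on $(-1,1)^2$ with respect to $\lambda\otimes\lambda$. Then $u=0$.
\end{proposition}
\begin{IEEEproof}
As $g$ is even and $r(-x)=1/r(x)$, we have $\E r(\xi)^2=\int r\,dg=\int r^{-1}dg\le1$. This gives the first claim.

Let $G=f_{u_-}(\xi\xi')+f_{u_+}(\xi\oplus\xi')$. The inner product of its two terms is
\[
\iint f_{u_-}(xy)\,u_+(x\oplus y)\,g(dx)g(dy),
\]
which is zero by the substitution $(x,y)\mapsto(-x,-y)$. So $\E G^2=2Q_1$. By \eqref{eq:split} and the evenness of $g$, we have $\E[G|\xi]=f_u(\xi)$, and this has mean zero. The same holds for $\xi'$. Hence $\E H^2=\E G^2-2Q_0$.

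For the last claim, $H$ is real analytic on $(-1,1)^2$ and vanishes there at all pairs of support points. The identity theorem, used in one variable at a time, shows that $H$ vanishes on $(-1,1)^2$. Setting $y=0$ gives $f_{u_+}=f_u$. Differentiating in $y$ at $y=0$ gives
\[
(1-x^2)f_u'(x)=f_u'(0)-xf_{u_-}'(0).
\]
So $f_u(x)=c_1\ln(1+x)+c_2\ln(1-x)$. But $|f_u(x)|\le r(x)\|u\|\to0$ as $x\to1$, which forces $c_1=c_2=0$.
\end{IEEEproof}

\begin{proposition}\label{prop:linear}
Fix a calibrated law $\lambda$ with $S(\lambda)>0$. Let $\Gamma_n$ be the least constant such that $P_0\le\Gamma_nP_n$ for all test trees of depth $n$ at $\lambda$. Then $\Gamma_n\to0$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1.} Let $m$ be a sufficiently large absolute constant. We claim that there are $j_0$ and $A$, depending on $\lambda$, such that every test tree of depth $n$ at $\lambda$ satisfies
\begin{equation}\label{eq:obs}
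P_j\le\tfrac12P_{j+m}+A\,(Q_{j+m}-Q_j)\qquad(j_0\le j\le n-m).
\end{equation}
It suffices to prove this for the subtree of each node of level $j$, and then average. Suppose that this fails. Then there are sequences $s^{(i)}$ with $|s^{(i)}|\to\infty$, and test trees of depth $m$ at $\lambda_i=\lambda^{s^{(i)}}$, such that
\[
P^i_m=1,\qquad P_0^i>\tfrac12+i\,(Q^i_m-Q^i_0).
\]
Recall that $Q^i_j$ is nondecreasing in $j$. We may assume that $\lambda_i\Rightarrow\kappa$. If $S(\kappa)=0$, then $S(\kappa^w)=0$ for all $w$. So for large $i$ no node of the tree is soft, and $P^i_0\le\rho_0^m\le1/2$. This is a contradiction.

Thus $S(\kappa)>0$, and we take the limit tree $(u_w)$ of Proposition~\ref{prop:limit}. Since $P_0^i\le C_2^m$, we have $Q_m^i-Q_0^i\to0$. By Proposition~\ref{prop:invariant}, $\E (H^i)^2\to0$ at every inner node. The functions $H^i$ converge locally uniformly on $(-1,1)^2$. So in the limit tree $H=0$ a.e.\ on $(-1,1)^2$ at every inner node.

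By Lemma~\ref{lem:support}, the support of $\kappa^w$ has an accumulation point in $(-1,1)$ whenever $w$ contains a minus sign. Hence $u_w=0$ at all nodes of level $m-1$, except possibly $w_*=+\cdots+$. For that node $\|T_\kappa^{w_*}\|\le\varepsilon_{w_*}(\kappa)$. Proposition~\ref{prop:ess} and \eqref{eq:step} now give, for the limit tree,
\[
P_0\le C\rho_1^{m-1}P_{m-1}\le CC_2\,\rho_1^{m-1}.
\]
By Proposition~\ref{prop:limit}, $\limsup_i P_0^i\le C\rho_1^{m-1}<1/2$. This contradiction proves \eqref{eq:obs}.

\emph{Step 2.} Define $\Gamma_n'$ like $\Gamma_n$, but using only trees whose nonzero leaves are at soft nodes. At such nodes $\Phi\le C$, so $Q_n\le CP_n$ for these trees. Let $J_n=\{n-m,n-2m,\dots\}\cap[j_0,\infty)$. Summing \eqref{eq:obs} over $J_n$ gives
\begin{equation}\label{eq:sum}
\sum_{j\in J_n}P_j\le A'P_n,
\end{equation}
where $A'$ depends only on $\lambda$. For $n\ge j_0+m$, the least element of $J_n$ is below $j_0+m$. So \eqref{eq:step} shows that $\Gamma'_n$ is bounded.

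\emph{Step 3.} Write a tree of depth $n+1$ as a sum of two trees, by sorting its leaves according to whether their parent is soft. The two forms of \eqref{eq:step} and the triangle inequality give
\begin{equation}\label{eq:rec}
\sqrt{\Gamma_{n+1}}\le\sqrt{\rho_0\Gamma_n}+\sqrt{C_2\Gamma_n'}.
\end{equation}
So $\Gamma=\sup_n\Gamma_n$ is finite. Inserting $P_0\le\Gamma P_j$ into \eqref{eq:sum} gives $\Gamma_n'\le\Gamma A'/|J_n|\to0$. Now \eqref{eq:rec} gives $\Gamma_n\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cal}]
Take $\rho=\max\{\rho_0,1/2\}$. If no $\delta$ and $n_0$ work, there are laws $\mu_i$ with $F(\mu_i)\to0$ for which the inequality fails for every $n\in\{1,\dots,i\}$. By \eqref{eq:drift} they are eventually soft. So we may assume that $\mu_i\Rightarrow\lambda$ with $S(\lambda)>0$. By Proposition~\ref{prop:linear}, we can fix $n\ge1$ with $\sqrt{\Gamma_n}+C\rho_1^{n/2}<1/2$, where $C$ is the constant of Proposition~\ref{prop:limit}.

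Let $E_i^2=2^{-n}\sum_{|s|=n}F(\mu_i^s)$, which is positive for $i\ge n$. Choose leaves with
\[
\|u^i_s\|=M(\mu_i^s)\Phi(\mu_i^s)/E_i,\qquad \langle\mu_i^s,u_s^i\rangle=M(\mu^s_i)\|u^i_s\|.
\]
The resulting test tree at $\mu_i$ has $P_n^i=1$, and
\[
E_i=2^{-n}\sum_{|s|=n}\langle\mu_i^s,u_s^i\rangle=\langle\mu_i,u^i_\emptyset\rangle\le\sqrt{F(\mu_i)P_0^i}.
\]
By Proposition~\ref{prop:limit}, $E_i^2\le F(\mu_i)/4$ for infinitely many $i$. This is a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:loss}}
Suppose first that $F(\mu)\le\delta$, where we may take $\delta\le1$. Put $\tau_0=0$ and $\tau_{k+1}=\tau_k+n(\mu_{\tau_k})$, and write $F^{(k)}=F(\mu_{\tau_k})$. Stop at the first index $\nu$ with $F^{(\nu)}>\delta$. By Theorem~\ref{thm:cal},
\begin{equation}\label{eq:geo}
\E\bigl[F^{(k)};\,\nu\ge k\bigr]\le\rho^kF(\mu).
\end{equation}
So $\Prob[\nu=k]\le\rho^kF(\mu)/\delta$.

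Each stage has at most $2^{n_0}$ equally likely outcomes, so it multiplies $F$ by at most $2^{n_0}$. Thus $\nu=k$ is impossible unless $2^{n_0k}F(\mu)>\delta$. Summing over the remaining $k$ gives
\begin{equation}\label{eq:exit}
\Prob[\nu<\infty]\le C\,F(\mu)^{1+\eta},\qquad \eta=\min\Bigl\{\frac13,\frac{\log(1/\rho)}{n_0}\Bigr\}.
\end{equation}

Up to and including stage $\nu$ we have $M^2\le F\le2^{n_0}$. So $Z\le C$ by \eqref{eq:basic}. For every law,
\begin{equation}\label{eq:IZ}
0\le1-I=\E\log\bigl(1+r(\xi)^2\bigr)\le CZ.
\end{equation}
Hence $I(\mu_{\tau_{k\wedge\nu}})$ is a martingale bounded by an absolute constant.

On $\{\nu=\infty\}$, inequality \eqref{eq:geo} gives $M(\mu_{\tau_k})\to0$ a.s. If also $D_\infty=1$, then $Z(\mu_{\tau_k})\to0$ by \eqref{eq:basic}, so $I(\mu_{\tau_k})\to1$. If $D_\infty=0$, the laws tend to the point mass at zero. The logarithms in \eqref{eq:IZ} are uniformly integrable because $Z$ is bounded, so $I(\mu_{\tau_k})\to0$. The limit of the martingale therefore equals $D_\infty$ on $\{\nu=\infty\}$. Taking expectations,
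\[
0\le\CP(W,V)-I(W,V)\le C\,\Prob[\nu<\infty]\le C\,F(\mu)^{1+\eta}.
\]

For a general law put $z=M^2S^{-9/4}$. If $z$ is below a small absolute constant $z_0$, then $Z\le2$. Since $\bar a\ge S$, we get $F\le Cz\le\delta$, and the bound above applies. If $z\ge z_0$, then \eqref{eq:basic} and \eqref{eq:IZ} give $\CP-I\le1-I\le C(1+\sqrt z)\le Cz^{1+\eta}$. In both cases
\[
0\le\CP(W,V)-I(W,V)\le Cz^{1+\eta}\le CM^{2+2\eta}S^{-3}.
\]
The theorem follows with $\gamma=2\eta$, because $M\le\chi$ and $K=I(W)-I(W,V)$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:coding}}
We take $C_*$ so large that $\mathcal E\ge1$ when $z\ge z_0$, and that $\mathcal E\ge\Prob[\nu<\infty]$ when $z<z_0$. Fix $\beta'\in(\beta,1/2)$.

For the first part we may assume that $z<z_0$. We saw that $\liminf Z_n=0$ a.s.\ on $\{\nu=\infty,\ D_\infty=1\}$. This event has probability at least $I(W,V)-\mathcal E>R$. By \eqref{eq:fast}, applied to $\min\{1,Z_n\}$, at least $NR$ indices have $Z\le2^{-N^{\beta'}}$ when $N$ is large. Use them as the information set. If the decoder is given the true earlier bits, it errs at such an index with probability at most $\Prob[\ell\le1]\le e^{1/2}Z$. The union bound gives the claim.

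In the second part $R>\CP(W,V)$ by Theorem~\ref{thm:loss}. Apply \eqref{eq:fast} to $D_n$. For some $c'>0$ and all large $N$, every information set of size at least $NR$ contains at least $c'N$ indices with $D\le2^{-N^{\beta'}}$. At each of them, Markov's inequality shows that the LLR computed from the true earlier bits satisfies
\[
\Prob[|\ell|>\theta_N]\le\Prob[|\xi|>\theta_N/4]\le2D/\sqrt{\theta_N}.
\]
If none of these events occurs, correct decoding requires at least $c'N$ correct coin flips. So its probability is at most $2N\,2^{-N^{\beta'}+N^\beta/2}+2^{-c'N}$, which is below $2^{-N^\beta}$ for large $N$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:global}}
Let $\zeta=(-1)^X\Delta_W(Y)$. The polar transform acts on both coordinates of $(\zeta,\xi)$ by the same rule. The joint law of $(\zeta,\xi)$, weighted by $1-\zeta$, is invariant under $(\zeta,\xi)\mapsto(-\zeta,-\xi)$. In particular $m_k=\E\zeta\xi^k$ for odd $k$.

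\begin{proposition}\label{prop:rigid}
Suppose that $W$ and $V$ have bounded LLRs, $I(W)>0$ and $K^*>0$. Then $\CP(W,V)<I(W)$.
\end{proposition}
\begin{IEEEproof}
The nonnegative martingale $1-I_n$ is a.s.\ bounded. If $D_\infty=1$, the laws $\mu_n$ concentrate near $\pm1$, and this boundedness excludes mass near $-1$. So the error probability of $W_n$ tends to zero, and $I(W_n)\to1$. Thus $\CP\le I(W)$, and the same holds for every synthetic pair. Both sides are averages of their values over any level, and $\CP\le D$. It therefore suffices to find one $s$ with $D(\mu^s)<I(W^s)$. If $a=0$, the empty sequence works.

Let $a_W=\E\zeta^2>0$ and $m_*=\sup_{k\text{ odd}}|m_k|$. We first arrange that
\begin{equation}\label{eq:alt}
m_*^2<a\,a_W\qquad\text{or}\qquad m_*<a_W.
\end{equation}
By Cauchy--Schwarz, $m_k^2\le a_Wm_{2k}$ for odd $k$. As $|\xi|$ is bounded away from one, the first alternative holds unless $\xi=\alpha\zeta$ a.s.\ for a constant $\alpha$. Here $|\alpha|\ne1$, since $K^*>0$. If $|\alpha|<1$, the second alternative holds.

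If $|\alpha|>1$, apply a plus transform. The new ratio of the two beliefs is $\alpha(1+\zeta\zeta')/(1+\alpha^2\zeta\zeta')$, which is strictly monotone in $\zeta\zeta'$. Should it be constant, its magnitude again exceeds one, as the choice $\zeta'=\zeta$ shows. The support of the new $\zeta$ contains $0$ and a point $x\neq0$. After a second plus transform, the pairs $(x,0)$ and $(x,x)$ give different ratios. So after at most two plus transforms \eqref{eq:alt} holds.

Next apply $\log J$ minus transforms, where $J$ is a large power of two. The resulting signed LLR satisfies $|\ell|\le1$,
\[
\E\ell^2\ge4a^J,\qquad |\E\ell|\le2\sum_{k\text{ odd}}|m_k|^J=O(m_*^{J-1}).
\]
Using $e^{-v}\ge1-v+v^2/4$ for $|v|\le1$, and then \eqref{eq:alt}, we get
\[
\phi:=\min_{|t|\le1}\E e^{-t\ell}\ge1-\min\Bigl\{|\E\ell|,\frac{(\E\ell)^2}{\E\ell^2}\Bigr\}=1-o(a_W^J).
\]
The Bhattacharyya parameter $Z_W$ of the true synthetic channel is at most $1-a_W^J/2$. Fix $J$ so that $\phi>Z_W$.

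Then apply $\log J'$ plus transforms. The Bhattacharyya parameter becomes $Z_W^{J'}$, and the decoder's LLR becomes a sum $\Sigma$ of $J'$ independent copies of $\ell$. Tilt the law of $\ell$ by $e^{-t\ell}$, where $t$ attains $\phi$. Optimality of $t$ implies that the tilted mean $\bar\ell$ satisfies $t\bar\ell=|\bar\ell|$. By the law of large numbers,
\[
\E e^{-|\Sigma|}=\phi^{J'}\,\E_{\rm tilted}\,e^{t\Sigma-|\Sigma|}\ge\phi^{J'}e^{-o(J')}.
\]
Since $1-\sqrt{\tanh(|\Sigma|/2)}\ge e^{-|\Sigma|}/2$, the new value of $D$ satisfies $(1-D)/Z_W^{J'}\to\infty$ as $J'\to\infty$.

Finally choose powers of two $J''$ with $J''Z_W^{J'}\to0$ and $J''(1-D)\to\infty$, and apply $\log J''$ minus transforms. The capacity of the true channel tends to one, while $D^{J''}\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
Replacing $\xi$ by $-\xi$ changes no $D(\mu^s)$. So $\CP(W,\bar V)=\CP(W,V)$, and the upper bound follows from Alsan's bound for $V$ and for $\bar V$.

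If the lower bound fails, there are pairs $(W_i,V_i)$ satisfying the hypotheses such that $K_i^*>0$ and
\begin{equation}\label{eq:contra}
\bigl(I(W_i)-\CP(W_i,V_i)\bigr)/K^*_i\to0.
\end{equation}
Along a subsequence the laws of $(\zeta,\xi)$ converge weakly. The limit inherits the weighted symmetry above. So it comes from a pair $(W,V)$, with output $(-1)^X(\zeta,\xi)$, and this pair satisfies the hypotheses.

By \eqref{eq:CP}, $\CP$ is an infimum of continuous functions of the law, and so is upper semicontinuous. The $K_i^*$ are bounded, so \eqref{eq:contra} gives $\CP(W,V)\ge I(W)$. By Proposition~\ref{prop:rigid}, the limit has $K^*=0$. After replacing every $V_i$ by $\bar V_i$ if necessary, we have $K_i=K(W_i,V_i)\to0$, and $S(W_i,V_i)$ has a positive limit. Pinsker's inequality and the bound on the LLRs give $\chi_i^2=O(K_i)$. By Theorem~\ref{thm:loss}, the loss is $(1-o(1))K_i\ge(1-o(1))K_i^*$. This contradicts \eqref{eq:contra}.
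\end{IEEEproof}

\section{Final remarks}\label{sec:final}

\subsection{Choosing a metric}
Theorem~\ref{thm:loss} supports the practice of tuning a demapper by maximizing $I(W,V)$. For a polar decoder with nearly correct LLRs, this quantity describes the performance to leading order. The version with $M$ in place of $\chi$ shows that the metric need not be close to the true LLR. It is enough that it be nearly calibrated and bounded away from erasure type.

\subsection{Open questions}
The constants $C_*$, $\gamma$ and $c_B$ come from compactness arguments, and we have no numerical values for them. We have not treated the converse at unlimited resolution (Remark~\ref{rem:res}). Finally, we do not know whether $\CP(W,V)=I(W,V)$ holds exactly on the Gaussian channel when the decoder overestimates the noise variance.

\section*{Appendix}
Here we prove the three lemmas used in the proof of Theorem~\ref{thm:cal}. They rely only on Propositions~\ref{prop:basic}--\ref{prop:conv}.

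\begin{lemma}\label{lem:drift}
There are absolute constants $\delta_0\in(0,1)$, $\rho_0<1$ and $C_1$ for which \eqref{eq:drift} holds.
\end{lemma}
\begin{IEEEproof}
We first record that
\begin{equation}\label{eq:Spm}
S^-=S(2a-S)\ge aS,\qquad S^+\ge\max\{\bar aS/8,\ 2S(\bar a-8S)\},\qquad \bar a^+\ge\bar a^2/4.
\end{equation}
The first relation is $m_2^2-m_4^2=(m_2-m_4)(m_2+m_4)$. For the others, let $\omega=(1-x^2)\mu(dx)$, with moments $\omega_k$. Then $\omega_0=\bar a$, $\omega_2=S$, $|\omega_3|\le S$, and
\[
\bar a^+=\iint\frac{\omega(dx)\omega(dy)}{(1+xy)^2},\qquad S^+=\iint\frac{(x+y)^2}{(1+xy)^4}\,\omega(dx)\omega(dy).
\]
The bound $1+xy\le2$ gives $\bar a^+\ge\bar a^2/4$ and $S^+\ge\bar aS/8$. The bound $(1+xy)^{-4}\ge1-4xy$ gives
\[
S^+\ge2\bar aS+2\omega_1^2-8\omega_1\omega_3-8S^2\ge2\bar aS-16S^2.
\]

If $S\ge\delta_0$ and $F\le1$, then \eqref{eq:known}, \eqref{eq:basic} and \eqref{eq:Spm} bound the left side of \eqref{eq:drift} in terms of $\delta_0$. This provides $C_1$. To obtain $\delta_0$ and $\rho_0$, it suffices to show that
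\[
\limsup\tfrac12(\Lambda_-+\Lambda_+)<1,\qquad \Lambda_\pm:=t_\pm^2\Phi^\pm/\Phi,
\]
along every sequence of laws with $S\to0$ and $F\to0$.

Passing to a subsequence, the laws converge in the sense of Proposition~\ref{prop:conv} to a law with mass $\alpha$ at $1$ and mass $1-\alpha$ at $0$. So $a\to\alpha$, $a^-\to\alpha^2$, $a^+\to2\alpha-\alpha^2$ and $Z\to1-\alpha$. If $\alpha<1$, the ratios $Z/\bar a$ and $Z^\pm/\bar a^\pm$ tend to one. We claim that
\begin{equation}\label{eq:limits}
\limsup\Lambda_-\le(2\alpha)^{3/4}\,\frac{b(\alpha^2)}{b(\alpha)},\qquad \limsup\Lambda_+\le(2-2\alpha)^{3/4}\,\frac{b(2\alpha-\alpha^2)}{b(\alpha)}.
\end{equation}
This is enough. The average of the two powers is at most one. If $|\alpha-1/2|\le0.1$, both ratios of values of $b$ are below one. Otherwise the average of the powers is below $0.997$, and the ratios are at most $1.0025$.

\emph{The minus term.} If $\alpha>0$, then $t_-^2(S/S^-)^{5/4}\to(2\alpha)^{3/4}$. This settles $0<\alpha<1$. For $\alpha=1$, use also
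\[
\frac{Z^-/\bar a^-}{Z/\bar a}\le\frac2{1+a}\to1.
\]
If $\alpha=0$, then $S\le a$ gives $\Lambda_-\le C(a^2+M^2)a^{-5/4}\le Ca^{3/4}+CF\to0$.

\emph{The plus term.} If $\alpha<1$, the claim follows from $S^+\ge2S(\bar a-8S)$. Let $\alpha=1$, so that $Z\to0$. From $S^+\ge\bar aS/8$ we obtain
\[
\Lambda_+\le C\,\frac{Z^3}{\bar a^{1/4}\,\bar a^+}.
\]
For laws with $M\ge Z/8$, the bounds $\bar a^+\ge\bar a^2/4$ and $S\le\bar a$ give $\Lambda_+\le CM^2Z\bar a^{-9/4}\le CF\to0$. For laws with $M<Z/8$, we have $Z\le2\sqrt{\bar a}$ by \eqref{eq:basic}. We show below that they also satisfy
\begin{equation}\label{eq:overlap}
\bar a^+\ge c\,Z^2/\ln(16/Z).
\end{equation}
Then $\Lambda_+\le CZ^{1/2}\ln(16/Z)\to0$, which completes the proof of \eqref{eq:limits}.

To prove \eqref{eq:overlap}, use the coordinate $\ell$. In it, $g=e^{-\ell/2}\mu$, $g_{\mu^+}=g*g$, and the unit disc becomes the strip $|\operatorname{Im}\ell|<\pi/2$. Let $\varphi$ be the standard normal density and $p=g*\varphi$. Then $p(\ell)\le e^{-\ell/2}$.

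Let $\psi(\ell)$ be the sign of $p(\ell)-p(-\ell)$. The function $\psi*\varphi$ is odd, entire, and bounded by $e^{\pi^2/8}<4$ on the strip. So
\[
\tfrac12\int|p(\ell)-p(-\ell)|\,d\ell=\int\psi*\varphi\,dg\le4M\le Z/2.
\]
Hence $p_0(\ell)=\min\{p(\ell),p(-\ell)\}$ has integral at least $Z/2$. Since $p_0\le e^{-|\ell|/2}$, at least $Z/4$ of this integral lies in $|\ell|\le2\ln(16/Z)$. By Cauchy--Schwarz,
\[
\frac{Z^2}{64\ln(16/Z)}\le\int p_0^2\le(p*p)(0)=\int\varphi*\varphi\;d(g*g).
\]
Finally, $\varphi*\varphi(\ell)\le Ce^{\ell/2}\sech^2(\ell/2)$, so the last integral is at most $C\bar a^+$.
\end{IEEEproof}

\begin{lemma}\label{lem:cont}
Let $\mu_i\Rightarrow\lambda$. Let $u_i\in\cH$ converge locally uniformly to $u$, with $\limsup\|u_i\|\le\vartheta<\infty$. Then, for every $s$, $T^s_{\mu_i}u_i\to T^s_\lambda u$ locally uniformly, and
\[
\limsup_i\|T^s_{\mu_i}u_i-T^s_\lambda u\|\le2\varepsilon_s(\lambda)\,\vartheta.
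\]
\end{lemma}
\begin{IEEEproof}
For one sign, pointwise convergence follows from the weak convergence of $\mu_i$ and $g_{\mu_i}$. It is locally uniform because the functions are uniformly bounded. Induction gives the first claim.

Let $\cH_0$ be the closed subspace of functions in $\cH$ that extend continuously to the closed disc and vanish at $\pm1$. Say that a locally uniformly convergent sequence has \emph{defect at most} $\vartheta$ if it can be written as $f+v_i$ with $f\in\cH_0$ and $\limsup\|v_i\|\le\vartheta$. The limit $v$ of the $v_i$ has norm at most $\vartheta$. So such a sequence is eventually within $2\vartheta+o(1)$ of its limit in norm. The sequence $u_i$ has defect at most $\vartheta$, with $f=0$. It therefore suffices to show that applying $T^\pm_{\mu_i}$ multiplies the defect by at most $\varepsilon_\pm(\lambda)$.

Let $f\in\cH_0$. The map $y\mapsto f(\cdot\oplus y)+f(\cdot\oplus(-y))$ is bounded and continuous from $(-1,1)$ to $\cH_0$. The map $y\mapsto U_yf$ is continuous from $[-1,1]$ to $\cH_0$. At $y=\pm1$ this holds because $f$ is small near $x=\pm1$, while the square root factor is bounded everywhere and tends to one uniformly away from $x=\pm1$. Weak convergence of the measures thus gives $T^\pm_{\mu_i}f\to T^\pm_\lambda f\in\cH_0$ in norm.

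It remains to treat $v_i$. For the plus sign, $\|T^+_{\mu_i}v_i\|\le2Z(\mu_i)\|v_i\|$, as required. For the minus sign, take $y_0<1$ with $\lambda(\{\pm y_0\})=0$. For $|y|\le y_0$, the function $U_yv$ lies in $\cH_0$ and depends continuously on $y$, and $U_yv_i\to U_yv$ in norm, uniformly in $y$. So the part of $T^-_{\mu_i}v_i$ coming from $|\xi|\le y_0$ converges in norm. As $y_0\to1$, its limit tends to
\[
f_1=\int_{(-1,1)}(1+y)\,U_yv\,\lambda(dy)\in\cH_0.
\]
The other part has norm at most $2\mu_i(\{|x|>y_0\})\|v_i\|$. Letting $i\to\infty$ and then $y_0\to1$ gives $\limsup\|T^-_{\mu_i}v_i-f_1\|\le2\lambda(\{1\})\,\vartheta$.
\end{IEEEproof}

\begin{lemma}\label{lem:support}
Let $\lambda$ be calibrated with $S(\lambda)>0$. Suppose that $\lambda^{s^{(i)}}\Rightarrow\kappa$, where $|s^{(i)}|\to\infty$ and $S(\kappa)>0$. If $w$ contains a minus sign, the support of $\kappa^w$ has an accumulation point in $(-1,1)$.
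\end{lemma}
\begin{IEEEproof}
Consider any calibrated law with $S>0$. Its support in $(-1,1)$ is symmetric and contains some $x_0>0$. The supports of its two transforms contain the images of this set under $x\mapsto xx_0$ and $x\mapsto x\oplus x_0$, respectively. So infinite support is inherited, as is an accumulation point in $(-1,1)$, and a minus transform turns the former into the latter. It suffices to show that $\kappa$ has infinite support.

For a law with finite support, count the support points in $(-1,1)$. A set of $k$ real numbers has at least $2k-1$ pairwise sums. So the count increases strictly under a plus transform. Under a minus transform it does not decrease, and it increases strictly unless the support meets $(0,1]$ in a single point.

Suppose that $\kappa$ has finite support. By a diagonal argument, we may assume for each $j$ that the last $j$ signs of $s^{(i)}$ are eventually constant, and that the laws $j$ steps before the end converge to some $\kappa_j$. Then $\kappa_0=\kappa$, each $\kappa_{j-1}$ is a transform of $\kappa_j$, and $S(\kappa_j)>0$. The counts are nonincreasing in $j$, and so are eventually constant. Hence, for all large $j$, we have $\kappa_{j-1}=\kappa_j^-$ and
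\[
m_{2k}(\kappa_j)=\pi_j\,x_j^{2k}\quad(k\ge1),\qquad\text{with }0<x_j<1,\quad 0<\pi_j\le1.
\]

Fix such a $j$. Then $\kappa_j$ is a limit of laws obtained by $n_i\to\infty$ minus transforms from laws $\lambda_i$, each of which is $\lambda$ or the plus transform of a calibrated law. A minus transform squares every moment. So, for each $k$,
\begin{equation}\label{eq:lin}
2^{n_i}\bigl(1-m_{2k}(\lambda_i)\bigr)\to\ln(1/\pi_j)+2k\ln(1/x_j).
\end{equation}
In particular $m_2(\lambda_i)\to1$, so $\lambda_i$ is a plus transform for large $i$.

For a plus transform of a calibrated law, $g$ is the convolution square of an even measure in the coordinate $\ell$. Therefore the function
\[
G(t)=\int\sech\Bigl(\frac{\ell-t}2\Bigr)g(d\ell)=2e^{-t/2}\,\E\frac1{1+e^{\ell-t}}
\]
has a nonnegative Fourier transform. So $G(t)\le G(0)=1-m_1=1-m_2$. Also
\[
1-\xi^{2k}\le\min\{1,4ke^{-\ell}\}\le\frac8{1+e^{\ell}/k}.
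\]
Taking $t=\ln k$ gives $1-m_{2k}\le4\sqrt k\,(1-m_2)$. For large $k$ this contradicts the linear growth in \eqref{eq:lin}.
\end{IEEEproof}

\end{document}
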